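# SHARP MONOTONICITY OF CROSS-TASK AGREEMENT ON PAVE HYPERSPHERES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter Vector (PAVE) specifications place tasks on a sphere $\mathbb S^{d-1}$, and reference-guided model selection trusts the evaluated tasks nearest to the target. A recent theorem supports this practice: the probability that two tasks order a model pair alike is nondecreasing in their nonnegative cosine similarity, up to an error $\mathcal E_2/(d-2)$. The spectral energy $\mathcal E_2$ is unknown, and it is infinite for every nonconstant noiseless ordering. We remove the finite-energy hypothesis and replace the error by an explicit one of order $d^{-3/2}$, whose coefficient is optimal in every dimension. We then determine the worst case over all orderings. The largest possible decrease is $(2/\pi+o(1))d^{-3/2}$. Above a fixed similarity $r\in(0,1)$, it has exact order $d^{-1/6}\exp(-J(r)d-\kappa(r)d^{1/3})$, with $J$ and $\kappa$ in closed form. Finally, in high dimension, a linear component carrying more than $3/(d+2)$ of the explained variance makes agreement strictly increasing outside an exponentially short interval at similarity one.

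## 1 INTRODUCTION

Choosing a language model for a new task is expensive if every candidate must be run on it. Evaluations on earlier tasks are cheaper evidence, provided one knows which of those tasks rank the candidates as the new task would. PAVE specifications (Tan et al., 2025; Shi et al., 2026) supply a notion of proximity for this purpose. Each task is represented by a fine-tuning update of an auxiliary model, and tasks are compared by cosine similarity.

Anonymous (2027) connects this proximity to true performance. Let $p(\rho)$ be the probability that two tasks of similarity $\rho$ agree on which of two models is better. Under isotropy and conditional independence, Theorem 3.3 of that paper gives

$$p(\rho')-p(\rho)\ge-\frac{\mathcal E_2}{d-2},\qquad 0\le\rho\le\rho'\le1,\tag{1}$$

provided that a spectral energy $\mathcal E_2$ of the ordering is finite. The bound is informative only when the ordering varies smoothly with the task, which is hard to verify from a few tasks in millions of dimensions. How far can agreement fall as similarity rises, if nothing is assumed about smoothness?

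We call such a fall a *reversal*. Simple examples show that reversals occur, and that the power-series comparison behind (1) cannot detect their true size (Section 2). We instead flatten each Gegenbauer polynomial to the left of its last minimum. Classical results on these minima, together with estimates uniform in the degree, give upper bounds. Symmetric orderings with no low-degree components give matching lower bounds (Section 3).

The paper makes three contributions:

- We prove (1) for every ordering, with an error of order $d^{-3/2}$ and the optimal coefficient in each dimension $d\ge3$. Whenever (1) applies, the new error is smaller by a factor of at least $2\sqrt d$ (Section 3.1).
- We determine the largest reversal above a given similarity. We obtain its leading constant at similarities of order $d^{-1/2}$, and its value up to a constant factor at fixed similarities (Section 3.2).
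- We give a sharp condition on the linear component under which the error disappears (Section 3.3).

## 2 DISCOVERING REVERSALS

### 2.1 Setup

We use the model of Anonymous (2027). Fix an auxiliary with PAVE dimension $d\ge3$ and a pair of candidates. A task $t$ has a normalized PAVE $\boldsymbol q_t\in\mathbb S^{d-1}$ and a label $\sigma(t)\in\{-1,+1\}$ naming the better candidate. Two random tasks $t,t'$ satisfy the following.

**Assumption (I).** The law of $(\boldsymbol q_t,\boldsymbol q_{t'})$ is unchanged when the same orthogonal map is applied to both vectors.

**Assumption (CI).** Given the two PAVEs, the labels are independent with means $m(\boldsymbol q_t)$ and $m(\boldsymbol q_{t'})$, for a measurable *propensity* $m:\mathbb S^{d-1}\to[-1,1]$.

Let $W_k=\|\Pi_km\|_2^2$, where $\Pi_k$ projects onto spherical harmonics of degree $k$ and norms use the uniform probability measure $\varsigma$. Put

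$$\delta^2=W_0,\qquad R=\sum_kW_k\le1,\qquad W_{\ge3}=\sum_{k\ge3}W_k,\qquad \mathcal E_2=\sum_kk(k-1)W_k.$$

At alignment $\rho=\langle\boldsymbol q_t,\boldsymbol q_{t'}\rangle$, the canonical version of $\Pr[\sigma(t)=\sigma(t')\mid\rho]$ is

$$p(\rho)=\frac12+\frac12\sum_{k\ge0}W_kP_k(\rho).\tag{2}$$

Here $P_k=P_k^{(d)}$ is the Gegenbauer polynomial of parameter $(d-2)/2$, normalized by $P_k(1)=1$. Every measurable $m$ with $|m|\le1$ arises from some task population. Both facts are proved in Anonymous (2027, Appendix F.4).

### 2.2 Examples

**Reversals occur.** The propensity $m(x)=x_1x_2x_3$ is a harmonic of degree three. Since $P_3(\rho)=((d+2)\rho^3-3\rho)/(d-1)$, agreement falls between $\rho=0$ and $\rho=(d+2)^{-1/2}$, by $W_3/((d-1)\sqrt{d+2})$.

**Noiseless orderings have infinite energy.** If $\mathcal E_2<\infty$, then $\sum_kk(k+d-2)W_k<\infty$, so $m$ lies in the Sobolev space $H^1$. If also $m^2=1$, then $m\nabla m=0$ and $m$ is constant. Thus (1) covers no nonconstant ordering determined by the PAVE, not even a linear decision rule.

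**Power series lose order $1/d$.** For $m(x)=x_1x_2$ we have $2p(0)-1=-R/(d-1)$. Every power series with nonnegative coefficients therefore differs from $2p-1$ by at least $R/(d-1)$, although this $p$ is increasing on $[0,1]$. A sharper theorem needs a different comparison function.

## 3 THEORETICAL ANALYSIS

All three theorems assume (I) and (CI), with no regularity of $m$. Their proofs are in Appendix B.

### 3.1 MONOTONICITY WITHOUT SMOOTHNESS

Define

$$c_d=\max\left\{\frac1{(d-1)\sqrt{d+2}},\ \frac{9(d+2)}{2(d+4)(d^2-1)}\right\}.$$

The first entry is the larger exactly when $d\ge17$. For $r\in(0,1)$ and $s=\sqrt{1-r^2}$, let

$$J(r)=\frac1{4s}\left[(1+s)\log\frac{1+s}2-(1-s)\log\frac{1-s}2\right].$$

This function increases from $J(0)=0$ to $J(1)=\frac12\log(e/2)$, where the endpoint values are limits. Set

$$\varepsilon_d(\rho)=\min\left\{c_d,\ \sqrt e\,e^{-(d-2)J(\rho)}\right\}.$$

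**Theorem 3.1 (Optimal approximate monotonicity).** *Let $d\ge3$.*

(i) *There is a nondecreasing convex function $p^\flat$ on $[0,1]$, with $p^\flat(1)=p(1)$ and $p^\flat(1)-p^\flat(0)\ge(R-\delta^2)/2$, such that*
$$0\le p(\rho)-p^\flat(\rho)\le W_{\ge3}\,\varepsilon_d(\rho).$$

(ii) *For $0\le\rho\le\rho'\le1$,*
$$p(\rho')-p(\rho)\ \ge\ p^\flat(\rho')-p^\flat(\rho)-W_{\ge3}\,\varepsilon_d(\rho)\ \ge\ -c_dW_{\ge3}.$$
*In every dimension, equality holds throughout for some $\rho,\rho'$ and some propensity with $W_{\ge3}>0$.*

We have $\mathcal E_2\ge6W_{\ge3}$ and $c_d\le3/((d-2)\sqrt d)$. Hence $c_dW_{\ge3}$ is at most $1/(2\sqrt d)$ times the error in (1).

For a numerical comparison, take $d=1.6\times10^6$, as in Remark F.13 of Anonymous (2027). If $m$ has degree at most ten, (1) bounds reversals by $6\times10^{-5}$. Theorem 3.1 bounds them by $5\times10^{-10}$ for every $m$, and by $10^{-80}$ once $\rho\ge0.01$.

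### 3.2 THE LARGEST REVERSAL

The equality cases in Theorem 3.1 are single harmonics, scaled to satisfy $|m|\le1$. Their energy may be tiny, so they do not show how large a reversal can be in absolute terms. That quantity is

$$D_d(r)=\sup_{|m|\le1}\ \sup_{r\le\rho\le\rho'\le1}\big(p(\rho)-p(\rho')\big).$$

Let $\mathrm{He}_k$ be the monic Hermite polynomial for the standard normal law, and let $b_k$ be its largest critical point. Thus $b_2=0$, $b_3=1$, $b_4=\sqrt3$, and $b_k\uparrow\infty$. Let $-a_1=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. We write $A\asymp B$ if $A/B$ stays between two positive constants for all large $d$.

**Theorem 3.2 (Size of the largest reversal).** *As $d\to\infty$, the following hold.*

(i) *For fixed $k\ge3$ and $y\in[b_{k-1},b_k)$,*
$$D_d\!\left(\frac y{\sqrt d}\right)\sim\frac{\mathrm{He}_k(y)-\mathrm{He}_k(b_k)}{\pi}\,d^{-k/2}.$$
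*In particular, $D_d(0)\sim\frac2\pi d^{-3/2}$. Noiseless orderings attain these asymptotics.*

(ii) *For fixed $r\in(0,1)$ and $s=\sqrt{1-r^2}$,*
$$D_d(r)\asymp d^{-1/6}\exp\!\big(-J(r)\,d-\kappa(r)\,d^{1/3}\big),\qquad \kappa(r)=a_1\Big(\frac r2\Big)^{2/3}\frac{\operatorname{artanh}s}{s},$$
*with constants depending only on $r$.*

Part (i) describes a staircase. Reversals of order $d^{-3/2}$ must start below alignment $1/\sqrt d$. Those of order $d^{-2}$ must start below $\sqrt{3/d}$, and each later threshold removes another factor $\sqrt d$. Part (ii) shows that the exponent $J$ in Theorem 3.1 cannot be increased at any alignment in $(0,1)$.

### 3.3 EXACT MONOTONICITY

An additive error still allows $p$ to decrease over short intervals. A very small linear component rules this out.

**Theorem 3.3 (A threshold for strict increase).** *There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $0\le\rho\le\rho'\le1-e^{-d/7}$,*
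$$p(\rho')-p(\rho)\ge\frac12\left(W_1-\frac{3W_{\ge3}}{d-1}\right)(\rho'-\rho).$$
*In particular, $p$ is strictly increasing on this range if $W_1>\frac3{d+2}(R-\delta^2)$. The fraction $3/(d+2)$ cannot be lowered.*

The quantity $R-\delta^2$ is the variance of the label explained by the PAVE. In a million dimensions, the threshold amounts to three millionths of that variance being linear.

## 4 CONCLUSION

Under (I) and (CI), high dimension alone makes agreement nearly monotone in nonnegative similarity. The largest reversal is asymptotic to $\frac2\pi d^{-3/2}$, and it becomes exponentially small above any fixed positive similarity. Preferring nearby reference tasks therefore needs no estimate of the spectrum of the ordering. The two population assumptions remain, and Appendix B.7 measures the cost of departing from isotropy. We have not determined the constant factor in Theorem 3.2(ii) or a numerical value of $d_0$.

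## A RELATED WORK

**Agreement profiles and power series.** The task model, its representation (2), and the bound (1) come from Anonymous (2027). The passage from Gegenbauer polynomials to monomials goes back to Schoenberg (1942). Guruswami & Li (2025) use an operator form of it, comparing spherical averages with the Poisson semigroup. Section 2.2 shows why a uniform comparison of this kind cannot reach the order $d^{-3/2}$.

**Extrema of Gegenbauer polynomials.** Szász (1950) proved that the normalized extrema decrease with the degree, and our coefficient $c_d$ is a short consequence of his theorem. The closest analytic work is Naidenov et al. (2017), which treats integer parameters, that is, even $d$. They bound the last extremum with the same exponential factor as Lemma B.2 and a polynomial prefactor. They also find Airy corrections in two iterated limits, where either the degree or the parameter tends to infinity first. Lemma B.4 treats the proportional regime needed here, by the standard Sturm and Liouville–Green methods (Olver, 1974).

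The envelope $\min_kP_k(r)$ governs the theta number of spherical distance graphs (Bachoc et al., 2009); see also Castillo & Sadigova (2026). Castro-Silva et al. (2021) prove that it decays exponentially. They exclude low degrees through the zero bound of Elbert & Laforgia (1990), an idea that Lemma B.2 also uses. Their base at $r=1/2$ is $0.95622$, while $e^{-J(1/2)}\approx0.93501$.

**Bounded functions.** The preceding works concern single polynomials or arbitrary positive definite kernels. Theorem 3.2 must also respect the constraint $|m|\le1$. The upper constant in part (i) uses a recent inequality of Galatan (2026). The lower bound starts from sums of block products, which he also uses to show that his inequality is sharp. Part (ii) uses the Gaussian polynomial ensemble of Kostlan (1993).

## B REVERSALS OF THE AGREEMENT PROFILE

We first list the results we quote. We then build the convex minorant and bound its error, which proves Theorem 3.1. The next two subsections give matching lower bounds, and the last two treat exact monotonicity and anisotropy.

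### B.1 Notation and classical identities

Write $n=d-2$, $\nu=n/2$, $\lambda_k=k(k+n)$ and $L_k=k+\nu$, so that $\lambda_k\le L_k^2$. Let

$$h(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha\log\alpha,\qquad h'(\alpha)=\log(1+1/\alpha).$$

For $r\in(0,1)$, $s=\sqrt{1-r^2}$ and $\alpha(r)=(1/s-1)/2$, substitution gives

$$2J(r)=h(\alpha(r))+\log s,\qquad h'(\alpha(r))=2\operatorname{artanh}s.\tag{3}$$

Since $s=1/(1+2\alpha)$, the derivative of $J$ with respect to $\alpha$ is $\operatorname{artanh}s-s>0$. Hence $J$ is increasing, and $h(\alpha)\ge\log(1+2\alpha)$ for all $\alpha>0$.

**F1. Gegenbauer identities** (Szegő, 1975, §4.7). We have $P_0=1$, $P_1(x)=x$, and

$$(1-x^2)P_k''-(n+1)xP_k'+\lambda_kP_k=0,\tag{4}$$

$$(k+n)P_{k+1}=(2k+n)xP_k-kP_{k-1},\tag{5}$$

$$(1-x^2)P_k'=(k+n)(xP_k-P_{k+1})=k(P_{k-1}-xP_k).\tag{6}$$

The derivative $P_k'$ is a positive multiple of $P_{k-1}^{(d+2)}$. The function $v(\theta)=\sin^{\nu+1}\theta\,P_k'(\cos\theta)$ solves

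$$v''+Qv=0,\qquad Q(\theta)=L_k^2-\frac{\nu(\nu+1)}{\sin^2\theta}.\tag{7}$$

**F2. Critical points** (Szegő, 1975, §§3.3, 6.1). The $k-1$ zeros of $P_k'$ are simple, symmetric about zero, and contained in $(-1,1)$. The largest, $\xi_k$, satisfies $0=\xi_2<\xi_3<\cdots\to1$. It is a local minimum of $P_k$, with value $-\mu_k<0$. For $k\ge4$, the second largest, $\xi_k'\ge0$, is a local maximum with value $\mu_k'>0$.

**F3. Szász's theorem** (Szász, 1950; proved also in Naidenov et al., 2017, Theorem 2.1). For every $d\ge3$, the sequences $(\mu_k)_{k\ge2}$ and $(\mu_k')_{k\ge4}$ are decreasing.

**F4. First moment of a Gaussian chaos** (Galatan, 2026, Theorem 1.1). Let $G$ be a standard Gaussian vector. If $F$ is a real linear combination of products $\prod_i\mathrm{He}_{\beta_i}(G_i)$, all of the same total degree $k\ge1$, then $(\mathbb E|F|)^2\le\frac2\pi\mathbb EF^2$.

F4 is used only for the upper constant in Theorem 3.2(i). Without it, the same proof gives that upper bound with $1/2$ in place of $1/\pi$.

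### B.2 A convex minorant

On $[0,1]$, define $P_k^\flat(x)=P_k(\max\{x,\xi_k\})$ for $k\ge2$, and $P_k^\flat=P_k$ for $k\le1$. Put $E_k=P_k-P_k^\flat$, which vanishes for $k\le2$. We use Sonin's function

$$S_k(x)=P_k(x)^2+\frac{(1-x^2)P_k'(x)^2}{\lambda_k}.$$

By (4), $S_k'=2nx(P_k')^2/\lambda_k\ge0$ on $[0,1]$. Therefore

$$S_k(x)\le\mu_k^2\qquad(0\le x\le\xi_k).\tag{8}$$

**Lemma B.1 (Flattening one degree).** *Each $P_k^\flat$ is nondecreasing and convex on $[0,1]$. For $k\ge3$,*
$$0\le E_k(x)\le2\min\{c_d,\mu_k\}\,\mathbf 1[x<\xi_k].$$

*Proof.* Let $k\ge2$. The polynomial $P_k'$ has positive leading coefficient and only real zeros, all at most $\xi_k$. Hence $P_k'$ and $P_k''$ are nonnegative on $[\xi_k,1]$. Since $P_k'(\xi_k)=0$, the first claim follows.

For $x<\xi_k$ we have $E_k(x)=P_k(x)+\mu_k$, which lies in $[0,2\mu_k]$ by (8). It remains to show that $E_k\le2c_d$.

The polynomial $P_3$ decreases from zero on $[0,\xi_3]$, so
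$$E_3\le\mu_3=\frac2{(d-1)\sqrt{d+2}}\le2c_d.$$

Let $k\ge4$. Monotonicity of $S_k$ gives $P_k\le\mu_k'$ on $[0,\xi_k']$, and $P_k$ decreases on $[\xi_k',\xi_k]$. By F3, $E_k\le\mu_k'+\mu_k\le\mu_4'+\mu_4$. From
$$P_4(x)=\frac{(d+2)(d+4)x^4-6(d+2)x^2+3}{d^2-1}$$
we obtain $\xi_4'=0$, $\xi_4^2=3/(d+4)$, and
$$\mu_4'+\mu_4=\frac{9(d+2)}{(d+4)(d^2-1)}\le2c_d.\qquad\square$$

### B.3 The depth of the last minimum

Let $k\ge3$ and $\theta_k=\arccos\xi_k$. This is the first positive zero of the function $v$ in (7). Equation (4) gives

$$v'(\theta_k)=-\lambda_k\mu_k\sin^\nu\theta_k,\qquad v(\pi/2)=P_k'(0),\qquad v'(\pi/2)=\lambda_kP_k(0).\tag{9}$$

The energy $H=(v')^2+Qv^2$ is nondecreasing on $(0,\pi/2]$, because $H'=Q'v^2\ge0$. Since $Q(\pi/2)=\lambda_k-\nu\in[\lambda_k/2,\lambda_k]$, we have

$$\tfrac12\lambda_k^2S_k(0)\le H(\pi/2)\le\lambda_k^2S_k(0).\tag{10}$$

**Lemma B.2 (A bound uniform in degree and dimension).** *For $d\ge3$ and $k\ge3$,*
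$$e^{-nh(k/n)}\le S_k(0)\le e^{1-nh(k/n)},\qquad \mu_k\le\sqrt e\,e^{-nJ(\xi_k)}.$$

*Proof.* Let $\phi(u)=\log(1+n/u)$. This function is convex and decreasing, and $\int_0^k\phi=nh(k/n)$. At zero, (5) and (6) give $P_{j+1}(0)=-\frac j{j+n}P_{j-1}(0)$ and $P_k'(0)=kP_{k-1}(0)$. Consequently,
$$-\log S_k(0)=2\sum_{j<k,\ j\text{ odd}}\phi(j)+\mathbf 1[k\text{ odd}]\,\phi(k).$$

The inequalities $2\phi(j)\le\int_{j-1}^{j+1}\phi$ and $\phi(k)\le\int_{k-1}^k\phi$ show that this is at most $\int_0^k\phi$. For the other direction, use
$$\int_0^1\phi\le\phi(1)+1,\qquad \int_j^{j+2}\phi\le\phi(j)+\phi(j+2),$$
and, when $k$ is even, $\int_{k-1}^k\phi\le\phi(k-1)$. The first of these follows from $\phi(u)\le\phi(1)-\log u$ on $(0,1]$. Summing gives $\int_0^k\phi\le1-\log S_k(0)$, which proves the first assertion.

Next, $Q(\theta_k)>0$. Otherwise $Q\le0$ on $(0,\theta_k)$, and $v$ would be positive and convex there while vanishing at both ends. Thus $\sin\theta_k>\nu/L_k$, which says that $k/n>\alpha(\xi_k)$.

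Finally, $H(\theta_k)\le H(\pi/2)$ together with (9) and (10) gives $\mu_k^2\sin^n\theta_k\le S_k(0)$. Since $h$ is increasing, (3) yields
$$\mu_k^2\le\exp\big(1-nh(\alpha(\xi_k))-n\log\sin\theta_k\big)=e^{1-2nJ(\xi_k)}.\qquad\square$$

**Proof of Theorem 3.1.** Set $p^\flat=\frac12+\frac12\sum_kW_kP_k^\flat$. The series converges uniformly because $|P_k|\le1$. By Lemma B.1, $p^\flat$ is nondecreasing and convex. The endpoint claims follow from $P_k^\flat(1)=1$ and, for $k\ge1$, $P_k^\flat(0)\le0$.

If $E_k(\rho)\ne0$, then $\xi_k>\rho$, so Lemma B.2 gives $\mu_k\le\sqrt e\,e^{-nJ(\rho)}$. Hence $0\le E_k(\rho)\le2\varepsilon_d(\rho)$, and summing proves (i).

The inequalities in (ii) follow from (i) and the monotonicity of $p^\flat$. For equality, take $m(x)=x_1\cdots x_k$, $\rho=0$ and $\rho'=\xi_k$. Choose $k=3$ if the first entry in $c_d$ is the larger, and $k=4$ otherwise. $\square$

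The same argument gives the following bound, which we use below:

$$p(\rho)-p(\rho')\le\frac12\sum_{j\ge3}W_jE_j(\rho)\qquad(0\le\rho\le\rho'\le1).\tag{11}$$

### B.4 Alignments of order $d^{-1/2}$

**Lemma B.3 (Fixed degrees).** *Fix $k\ge2$. As $d\to\infty$, the polynomial $d^{k/2}P_k(y/\sqrt d)$ converges coefficientwise to $\mathrm{He}_k(y)$. Moreover, $\sqrt d\,\xi_k\to b_k$ and $\mu_k=O(d^{-k/2})$. In every dimension, $\sqrt d\,\xi_k\le b_k$.*

*Proof.* After rescaling, (5) converges to the recurrence $\mathrm{He}_{k+1}=y\,\mathrm{He}_k-k\,\mathrm{He}_{k-1}$. This gives the convergence of the polynomials, and hence of their critical points and critical values.

Apply (5) in dimension $d+2$. It shows that the zeros of $P_k'$ are the eigenvalues of the symmetric tridiagonal matrix of order $k-1$ with zero diagonal and off-diagonal entries
$$\sqrt{\frac{j(j+d-1)}{(2j+d)(2j+d-2)}}\le\sqrt{\frac jd},\qquad1\le j\le k-2.$$
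The corresponding matrix for $\mathrm{He}_k'=k\,\mathrm{He}_{k-1}$ has entries $\sqrt j$. The largest eigenvalue of a nonnegative symmetric matrix is monotone in its entries, so $\xi_k\le b_k/\sqrt d$. $\square$

**Proof of Theorem 3.2(i).** Put $r=y/\sqrt d$ and $\gamma=\mathrm{He}_k(y)-\mathrm{He}_k(b_k)$. The zeros of consecutive Hermite polynomials interlace, so $\mathrm{He}_k$ is strictly decreasing on $[b_{k-1},b_k]$. In particular, $\gamma>0$.

*Upper bound.* Let $\rho\ge r$. Lemmas B.1 and B.3, together with F3, give:

- $E_j(\rho)=0$ for $j<k$;
- $E_k(\rho)\le(\gamma+o(1))d^{-k/2}$, uniformly in $\rho$;
- $E_j(\rho)\le2\mu_{k+1}=o(d^{-k/2})$ for $j>k$.

By (11), it suffices to show that $W_k\le2/\pi+o(1)$ uniformly in $m$.

Let $Y=\Pi_km$, extended to a homogeneous harmonic polynomial. Then $x\cdot\nabla Y-\Delta Y=kY$, so the Hermite expansion of $Y$ has pure degree $k$ and F4 applies. A standard Gaussian vector has independent length and direction, and $\mathbb E\|G\|^j\sim d^{j/2}$ for fixed $j$. Therefore
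$$W_k^2=\Big(\int mY\,d\varsigma\Big)^2\le\|Y\|_1^2\le\frac2\pi\,\frac{\mathbb E\|G\|^{2k}}{(\mathbb E\|G\|^k)^2}\,\|Y\|_2^2=\Big(\frac2\pi+o(1)\Big)W_k.$$

*Lower bound.* Let $N=\lfloor d/k\rfloor$, and arrange $Nk$ of the coordinates in an $N\times k$ array $(x_{ij})$. Define
$$F(x)=\sum_{i=1}^N\prod_{j=1}^kx_{ij},\qquad m=\operatorname{sign}F.$$

Negating any one column of the array negates $m$. A monomial of degree less than $k$ omits some column, so it is orthogonal to $m$. Thus $W_j=0$ for $j<k$.

The polynomial $F$ is harmonic of degree $k$, so
$$W_k\ge\frac{\|F\|_1^2}{\|F\|_2^2}\ge\frac{(\mathbb E|F(G)|)^2}{\mathbb EF(G)^2}\longrightarrow\frac2\pi.$$
The second inequality uses $(\mathbb E\|G\|^k)^2\le\mathbb E\|G\|^{2k}$. The limit follows from the central limit theorem for $F(G)/\sqrt N$, whose unit variance gives uniform integrability.

Take $\rho=r$ and $\rho'=\xi_k$, which exceeds $r$ for large $d$. For $j>k$, (8) and F3 bound $|P_j|$ by $\mu_{k+1}$ at both points. Hence
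$$p(\rho)-p(\rho')\ge\tfrac12W_k\big(P_k(r)-P_k(\xi_k)\big)-\mu_{k+1}\ge\Big(\frac\gamma\pi-o(1)\Big)d^{-k/2}.$$

For $y=0$ we have $k=3$ and $\gamma=2$. $\square$

### B.5 Fixed alignments

At a fixed alignment the relevant degree is proportional to $d$. Define $\tau_k\in(0,\pi/2)$ and $\ell_k>0$ by $Q(\tau_k)=0$ and $\ell_k^3=Q'(\tau_k)$. Explicitly,

$$\sin\tau_k=\frac{\sqrt{\nu(\nu+1)}}{L_k},\qquad \ell_k^3=\frac{2\nu(\nu+1)\cos\tau_k}{\sin^3\tau_k}.$$

**Lemma B.4 (Proportional degrees).** *Uniformly for $k/d$ in a compact subset of $(0,\infty)$,*
$$\theta_k=\tau_k+\frac{a_1}{\ell_k}+O(1/d),\qquad \mu_k^2\asymp d^{-1/3}e^{-nh(k/n)}\sin^{-n}\theta_k.$$

*Proof.* Write $\tau=\tau_k$ and $\ell=\ell_k$. The point $\tau$ stays in a compact subset of $(0,\pi/2)$, and $\ell\asymp d^{2/3}$. The function $Q$ is concave, and $Q',Q''=O(d^2)$ on $[\tau/2,\pi/2]$.

*Lower bound on $\theta_k$.* The function $w(\theta)=\mathrm{Ai}(\ell(\tau-\theta))$ solves $w''+\ell^3(\theta-\tau)w=0$. Suppose that $\theta_k<\tau+a_1/\ell$. Then $w>0$ on $[0,\theta_k]$, and concavity of $Q$ gives
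$$(v'w-vw')'=\big(\ell^3(\theta-\tau)-Q\big)vw\ge0\quad\text{on }(0,\theta_k).$$
But $v'w-vw'$ vanishes at $0$ and is negative at $\theta_k$. This contradiction shows that $\theta_k\ge\tau+a_1/\ell$.

*Upper bound on $\theta_k$.* On the interval $|\theta-\tau|\le d^{-1/2}$, Taylor's theorem gives $Q\ge\ell^3(\theta-\tau)-O(d)$. Hence $Q\ge\ell^3(\theta-\tilde\tau)$ there, for some $\tilde\tau=\tau+O(1/d)$. Choose $\beta$ so that
$$\tilde w(\theta)=(\mathrm{Ai}-\beta\,\mathrm{Bi})(\ell(\tilde\tau-\theta))$$
vanishes at $\tau-d^{-1/2}$. The Airy argument $z$ at that point is of order $d^{1/6}$. Since $\mathrm{Ai}(z)/\mathrm{Bi}(z)\sim\frac12e^{-4z^{3/2}/3}$, we get $\beta=O(1/d)$.

The zero $-a_1$ of $\mathrm{Ai}$ is simple. Thus $\tilde w$ has another zero at $\tilde\tau+(a_1+O(1/d))/\ell$, which lies in the same interval for large $d$. By Sturm's comparison theorem, $v$ vanishes between these two zeros. Therefore $\theta_k\le\tau+a_1/\ell+O(1/d)$.

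*The amplitude.* On $[\theta_k,\pi/2]$, put $g=Q^{-1/4}$, $A=v/g$ and $B=gv'-g'v$. Equation (7) gives
$$A'=Q^{1/2}B,\qquad B'=-(Q^{1/2}+gg'')A.$$
Consequently $\Gamma=A^2+B^2$ satisfies $|(\log\Gamma)'|\le|gg''|$.

Concavity and $Q(\pi/2)\asymp d^2$ give $Q\asymp d^2(\theta-\tau)$ on $(\tau,\pi/2]$. Hence
$$|gg''|=\left|\tfrac5{16}Q^{-5/2}(Q')^2-\tfrac14Q^{-3/2}Q''\right|=O\big(d^{-1}(\theta-\tau)^{-5/2}\big).$$
Since $\theta_k-\tau\asymp d^{-2/3}$, the integral of this bound over $[\theta_k,\pi/2]$ is $O(1)$. Thus $\Gamma(\theta_k)\asymp\Gamma(\pi/2)$.

We evaluate both sides using (9), (10) and $g'(\pi/2)=0$:
$$\Gamma(\theta_k)=Q(\theta_k)^{-1/2}v'(\theta_k)^2\asymp d^{-2/3}\lambda_k^2\mu_k^2\sin^n\theta_k,$$
$$\Gamma(\pi/2)=Q(\pi/2)^{-1/2}H(\pi/2)\asymp d^{-1}\lambda_k^2S_k(0).$$
The estimate of $S_k(0)$ in Lemma B.2 completes the proof. $\square$

To realize an exponentially small reversal, a bounded propensity must place constant energy at one high degree. Even polynomially small energy at a low degree could cancel the reversal. The next construction makes the lower degrees vanish exactly.

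**Lemma B.5 (Bounded functions concentrated at one degree).** *Let $k\ge1$, $\epsilon\in(0,1)$ and $T^2=3\epsilon^{-2}(1-1/d)^{-k}$. There is a propensity with*
$$W_j=0\quad(j<k),\qquad W_k\ge\frac{(1-\epsilon)^2}{T^2},\qquad\sum_{j>k}W_j\le\frac{\epsilon^2}{T^2}.$$

*Proof.* Regard the first $2\lfloor d/2\rfloor$ coordinates of $x$ as a complex vector $z$. With independent standard normal variables $G_\beta,G_\beta'$, let
$$F(x)=\operatorname{Re}\sum_{|\beta|=k}\sqrt{k!/\beta!}\,(G_\beta+iG_\beta')z^\beta.$$
This is almost surely a nonzero harmonic of degree $k$. For each $x$, the value $F(x)$ is centered normal with variance $|z|^{2k}\le1$.

Let $\omega=\int|z|^{2k}\,d\varsigma$. Jensen's inequality gives $\omega\ge(1-1/d)^k$. We also have $\mathbb E\|F\|_4^4\le3\omega$ and $\mathbb E\|F\|_2^4\ge\omega^2$. Some nonzero realization therefore satisfies $\|F\|_4^4\le(3/\omega)\|F\|_2^4$. Fix it and normalize it so that $\|F\|_2=1$.

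Let $m=\max\{-1,\min\{1,F/T\}\}$. Then
$$\|F-Tm\|_2^2\le\int_{|F|>T}F^2\,d\varsigma\le\frac{\|F\|_4^4}{T^2}\le\epsilon^2.$$
Projecting onto degree $k$ and onto the higher degrees gives the two inequalities.

The rotation $z\mapsto e^{i\pi/k}z$ negates $F$, and hence $m$. Consider a monomial of degree less than $k$ in $z$, $\bar z$ and, for odd $d$, the remaining coordinate. The rotation multiplies it by $e^{i\pi l/k}$ for some integer $l$ with $|l|<k$. This factor is not $-1$, so the monomial integrates to zero against $m$. Thus $W_j=0$ for $j<k$. $\square$

**Proof of Theorem 3.2(ii).** All constants may depend on $r$. Let $K$ be the least degree with $\xi_K>r$. By Lemma B.4, $\xi_k\to r'$ whenever $k/n\to\alpha(r')$ with $r'\in(0,1)$. Since $\xi_k$ increases in $k$, it follows that $K/n\to\alpha(r)$ and $\xi_K\to r$.

*Step 1: $D_d(r)\le\mu_K$.* For $\rho\ge r$, the terms of (11) with $j<K$ vanish. The others have $E_j(\rho)\le2\mu_j\le2\mu_K$.

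*Step 2: $D_d(r)\ge c\mu_K$ for some constant $c>0$.* Put $k=K+1$, $\rho=\xi_K$ and $\rho'=\xi_k$. Since $P_K'(\rho)=0$, equation (6) gives
$$P_k(\rho)=-\rho\mu_K,\qquad P_k'(\rho)=-k\mu_K.$$
Inserting these values in (8) yields
$$\mu_k^2-\rho^2\mu_K^2\ge(1-\rho^2)\frac k{k+n}\mu_K^2.$$
Divide by $\mu_k+\rho\mu_K\le2\mu_K$. For large $d$ and a constant $\eta\in(0,1)$, we obtain
$$P_k(\rho)-P_k(\rho')=\mu_k-\rho\mu_K\ge\frac{(1-\rho^2)k}{2(k+n)}\mu_K\ge\eta\mu_K.$$

Apply Lemma B.5 with $\epsilon^2=\eta/16$. Then $(1-\epsilon)^2\ge1/4$, and $T=O(1)$ because $k=O(d)$. For $j>k$, (8) and F3 bound $|P_j|$ by $\mu_K$ at both $\rho$ and $\rho'$. Therefore
$$p(\rho)-p(\rho')\ge\frac{(1-\epsilon)^2\eta-2\epsilon^2}{2T^2}\,\mu_K\ge\frac\eta{16T^2}\,\mu_K.$$

*Step 3: the size of $\mu_K$.* We have $\theta_K<\arccos r\le\theta_{K-1}$. Lemma B.4 and the formulas for $\tau_k$ and $\ell_k$ give $\theta_{K-1}-\theta_K=O(1/d)$. Hence $\theta_K=\arccos r+O(1/d)$ and $\sin^n\theta_K\asymp s^n$.

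It follows that $\tau_K=\arccos r+O(d^{-2/3})$. Thus $\ell_K=\ell_*(1+O(d^{-2/3}))$, where $\ell_*=(2\nu^2r)^{1/3}/s$. Using Lemma B.4 again,
$$\sin\tau_K=s-\frac{a_1r}{\ell_*}+O(1/d).$$
Since $K+\nu=\sqrt{\nu(\nu+1)}/\sin\tau_K$, this gives
$$K=n\alpha(r)+\frac{a_1}s\Big(\frac r2\Big)^{2/3}d^{1/3}+O(1).$$

Taylor's theorem and (3) now yield
$$nh(K/n)+n\log s=2J(r)d+2\kappa(r)d^{1/3}+O(1).$$
By Lemma B.4, $\mu_K\asymp d^{-1/6}\exp(-J(r)d-\kappa(r)d^{1/3})$. Steps 1 and 2 transfer this estimate to $D_d(r)$. $\square$

### B.6 Exact monotonicity

**Proof of Theorem 3.3.** On $[0,1]$ we have $P_1'=1$, $P_2'\ge0$ and $P_3'\ge-3/(d-1)$. We claim that
$$P_k'(x)\ge-O(d^{-3/2})$$
uniformly for $k\ge4$ and $0\le x\le1-e^{-d/7}$. For large $d$, this gives $P_k'\ge-3/(d-1)$ for all $k\ge3$. Integrating from $\rho$ to $\rho'$ and summing in (2) then proves the inequality.

To prove the claim we may assume $x<\xi_k$, since otherwise $P_k'(x)\ge0$. Put $s=\sqrt{1-x^2}$, so that $s^2\ge e^{-d/7}$. By (8),
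$$|P_k'(x)|\le\sqrt{\lambda_k}\,\mu_k/s.\tag{12}$$

*Case $k=4$.* Here $s^2\ge1-\xi_4^2\ge1/2$, $\lambda_4=O(d)$ and $\mu_4=O(d^{-2})$. So (12) is $O(d^{-3/2})$.

*Case $k\ge5$ and $L_ks\le d$.* Now (12) is at most $d\mu_k/s^2$. Since $J(1)=0.153\ldots>1/7$, we can fix $r_0<1$ with $J(r_0)>1/7$. If $x\le r_0$, then F3 and Lemma B.3 give the bound $O(d\mu_5)=O(d^{-3/2})$. If $x>r_0$, then $\xi_k>r_0$, and Lemma B.2 gives $O(d\,e^{d/7-nJ(r_0)})$, which is exponentially small.

*Case $k\ge5$ and $L_ks>d$.* Let $\theta=\arccos x$. Since $\nu(\nu+1)\le d^2/4$, we have $Q(\theta)\ge\frac34L_k^2\ge\frac34\lambda_k$. Monotonicity of $H$ and (10) give
$$Q(\theta)\,s^{n+2}P_k'(x)^2\le H(\theta)\le\lambda_k^2S_k(0).$$
Lemma B.2 and $h(\alpha)\ge\log(1+2\alpha)$ give $S_k(0)\le e(\nu/L_k)^n$. Since $\nu/(L_ks)<1/2$, we obtain for $d\ge4$
$$P_k'(x)^2\le\frac{4e}3\,\frac{\nu^2}{s^4}\Big(\frac\nu{L_ks}\Big)^{n-2}\le d^2e^{2d/7}2^{-(d-4)}.$$
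This is exponentially small because $2/7<\log2$. The claim follows.

The condition for strict increase follows from $W_{\ge3}\le R-\delta^2-W_1$. For sharpness, take $m(x)=\beta_1x_1+\beta_3x_1x_2x_3$ with small coefficients. The ratio $W_1/(R-\delta^2)$ can take any value in $[0,1]$. Whenever it is below $3/(d+2)$, we have $2p'(0)=W_1-3W_3/(d-1)<0$. $\square$

### B.7 Scope of the isotropy assumption

Assumption (I) cannot simply be deleted. For independent tasks, the cost of departing from it is governed by the chi-square divergence from the uniform law.

For $u\in L^2(\varsigma)$, let $\Phi_u(\rho)$ be the mean of $u(x)u(y)$ over uniform pairs with $\langle x,y\rangle=\rho$. The expansion behind (2) reads $\Phi_u=\sum_k\|\Pi_ku\|_2^2P_k$.

**Proposition B.6 (Anisotropic populations).** *Assume (CI), and let the two PAVEs be independent with density $f$ relative to $\varsigma$. Suppose that $\chi=\|f-1\|_2^2<d-1$, and put $b=1-\chi/(d-1)$. Then $p_f=\frac12(1+\Phi_{fm}/\Phi_f)$ is a version of the agreement probability on $[0,1]$. For $0\le\rho\le\rho'\le1$,*
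$$p_f(\rho)-p_f(\rho')\le\frac d{d-1}\cdot\frac\chi{2(1+\chi)}+\frac{1+2\chi}b\,\varepsilon_d(\rho).$$
*For fixed $\chi>0$, the supremum of the left side over $f,m,\rho,\rho'$ tends to $\chi/(2(1+\chi))$ as $d\to\infty$.*

*Proof.* Write $A=\Phi_{fm}$ and $B=\Phi_f$, so that $|A|\le B$. On $[0,1]$, (8) and F3 give $P_k\ge-\mu_2=-1/(d-1)$. Hence $b\le B\le1+\chi$, and Bayes' rule identifies $p_f$ with the agreement probability.

The proof of Theorem 3.1 uses only that the weights are nonnegative and summable. It therefore gives
$$A(\rho)-A(\rho')\le2(1+\chi)\varepsilon_d(\rho),\qquad B(\rho)-B(\rho')\le2\chi\,\varepsilon_d(\rho).$$
Now write
$$2\big(p_f(\rho)-p_f(\rho')\big)=\frac{A(\rho)-A(\rho')}{B(\rho')}+\frac{A(\rho)}{B(\rho)}\left(1-\frac{B(\rho)}{B(\rho')}\right).$$
The last parenthesis lies between $-2\chi\varepsilon_d(\rho)/b$ and $1-\frac b{1+\chi}=\frac d{d-1}\cdot\frac\chi{1+\chi}$. This proves the bound.

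For the limit, fix $\eta\in(0,1)$ and choose a set $U$ with $\eta^2(1/\varsigma(U)-1)=\chi$. Let $f=1-\eta+\eta\mathbf 1_U/\varsigma(U)$ and $m=(1-\eta)/f$. Then $A=(1-\eta)^2$ and $B(1)=1+\chi$. Also $B(0)\le1+\chi/(d-1)$, because $|P_k(0)|\le\mu_2$ for $k\ge1$. Hence
$$\liminf_{d\to\infty}\big(p_f(0)-p_f(1)\big)\ge(1-\eta)^2\frac\chi{2(1+\chi)}.$$
Letting $\eta\to0$ completes the proof. $\square$
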